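# Minimax Rates and Designs with Spillover and Known Finite-State Carryover Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** When units interfere and treatments have lasting effects, an experimenter sees one state of the population at a time, and reaching another state takes time. We study the resulting minimax risk over all designs, including response-adaptive ones, and all estimators. Outcomes are bounded and may vary arbitrarily over time, interference is unrestricted, and carryover acts through any known finite set of mutually reachable states. For every contrast of steady states, we determine the risk of a long experiment up to universal constants. It is governed by Euclidean embeddings of the transition times between states. For the simultaneous comparison of any set of states with a steady baseline, the risk over $T$ periods has order $\ell/T$, where $\ell$ is the length of the shortest tour of those states. Under carryover of order $m$, every normalized contrast of treatment paths has risk of order $(m+1)/T$, and the tour becomes a shortest common superstring. For two-stage experiments with $K$ treated proportions, we obtain the sharp constant as $K$ grows. When $m\ge1$, independent randomization at fixed decision points with the Horvitz–Thompson estimator is worse by a factor of order at least $\sqrt K$.

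*Keywords:* carryover effects; design-based inference; metric embedding; minimax risk; spillover effects; traveling salesman problem.

## 1 Introduction

Many interventions act on a population as a whole and outlast their application. Vaccination protects the unvaccinated, and this protection builds up and wanes at different speeds. A platform subsidy changes the behavior of users who never receive it, and a large change may take longer to settle than a small one. Hudgens and Halloran (2008) defined direct and spillover effects for interacting units. In a single population, such effects have to be learned by varying the treatment over time.

Bojinov et al. (2023) found the minimax decision points for a switchback experiment with carryover of order $m$. Yu et al. (2025) added spillover through a two-stage design with two treated probabilities. They pointed to multiple treated probabilities and to weaker assumptions than stratified interference as further directions. Hu (2026) improved on fixed decision points by using random durations and a spectral criterion. Each of these papers fixes the Horvitz–Thompson estimator and optimizes within a family of designs.

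Optimality over all designs and estimators has recently been studied for network experiments. Kandiros et al. (2026) give upper and lower bounds in terms of a conflict graph, which do not match in general. Karwa and Airoldi (2026) give lower bounds for general linear estimands and match them in several examples. To our knowledge, no matching characterization is available for general carryover structures.

We give such a characterization when carryover acts through a known finite state and outcomes are bounded. Our first result covers every contrast of steady states, with no restriction on interference. The minimax risk has order $\Gamma/T$, where $\Gamma$ measures how widely the relevant states can be spread in Euclidean space when squared distances are limited by transition times. The constants do not depend on the population size, the state space or the contrast.

Our second result concerns many comparisons with one steady baseline. The largest mean squared error has order $\ell/T$, where $\ell$ is the length of a traveling salesman tour. When the tour is long relative to the distances from the baseline, the leading constant lies between the Held–Karp bound and $\ell$. We then treat arbitrary treatment paths under carryover of order $m$, and the model of Yu et al. (2025) with many treated probabilities. All upper bounds hold for every $T$. The lower bounds are for $T\to\infty$ with the model fixed.

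Several of our tools come from other fields. The duality between rapid mixing and Euclidean embeddings is due to Sun et al. (2006). It is closely related to the expander flows of Arora et al. (2009) and has a directed version (Lau et al., 2023). Deleting conflicting proposals goes back to Matérn (1960) and underlies the design of Kandiros et al. (2024). Tours are used to schedule mobile sensors (Pinto et al., 2020), and de Bruijn cycles are used to order stimuli in neuroimaging (Aguirre et al., 2011).

Section 2 sets up the problem. Sections 3 and 4 treat one contrast and many effects, respectively. Section 5 specializes to a fixed carryover order, and Section 6 concludes. All proofs are in the Supplementary Material.

## 2 Framework and notation

### 2.1 Notation and assumptions

We follow $N$ units over the periods $[T]=\{1,\dots,T\}$. Potential outcomes are fixed. The letters $c$ and $C$ denote positive universal constants whose values may change.

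**Assumption 1 (Finite-state carryover).** There is a known strongly connected directed graph, possibly with loops, on a finite set $\mathcal X$ of states. The treatments in period $t$ move the population from $X_{t-1}$ to an out-neighbor $X_t$ chosen by the experimenter. The observed outcome vector is $Y_t(X_t)\in\mathbb R^N$.

**Assumption 2 (Bounded potential outcomes).** The potential outcomes range over the set $\mathcal Y$ of all arrays with $|Y_{i,t}(x)|\le B$.

The state may record the treatment of every unit, so interference is unrestricted. In the *order-$m$ model*, the state is the list of the last $m+1$ assignments, each chosen from a finite alphabet such as $\{0,1\}^N$. This corresponds to the non-anticipativity and $m$-carryover assumptions of Yu et al. (2025). Assumption 1 also covers accumulated stocks, washout times that depend on the pair of treatments, and limits on how many units can be reassigned per period.

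Let $d(x,x')$ be the least number of periods needed to move from $x$ to $x'$. It satisfies the triangle inequality but need not be symmetric. A state is *steady* if it has a loop, so that it can be held indefinitely.

### 2.2 Causal effects

A *contrast* is given by vectors $a_x\in\mathbb R^N$, not all zero, with $\sum_xa_x=0$. Its effect is
$$\tau=\frac1T\sum_{t=1}^T\sum_{x\in\mathcal X}a_x^\top Y_t(x).$$
Put $M=\sum_x\|a_x\|_1$ and $\nu_x=\|a_x\|_1/M$. Then $\nu$ is a probability distribution, and $\sum_xa_x=0$ implies $\max_x\nu_x\le1/2$.

For example, suppose each assignment vector $z$ has its own steady state, and let $\mathrm{pr}_q(z)$ be its probability under Bernoulli$(q)$ assignment. The Hudgens–Halloran direct effect has
$$a_{z,i}=\frac{\mathrm{pr}_q(z)}N\Big(\frac{z_i}q-\frac{1-z_i}{1-q}\Big).$$
Their spillover and total effects are contrasts of the same kind.

### 2.3 Assignment mechanism

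A design chooses $X_1$ freely, which allows for a run-in period. It chooses each later state using past states, past outcomes and a random seed. An estimator is any function of the data and the seed. The minimax risk is
$$R_T=\inf_{\text{design},\,\hat\tau}\ \sup_{Y\in\mathcal Y}E(\hat\tau-\tau)^2 .$$

## 3 Minimax design for one contrast

### 3.1 Minimax risk

Call a function $\rho$ on pairs of states in the support of $\nu$ *admissible* if there are Euclidean vectors $v_x$ and numbers $h_x$ such that
$$\rho(x,x')=\|v_x-v_{x'}\|^2\le d(x,x')+h_{x'}-h_x\quad\text{for all }x,x'. \tag{1}$$
For independent draws $\xi_1,\dots,\xi_4$ from $\nu$, define
$$\Gamma^2=\sup_{\rho}E\big[\min\{\rho(\xi_1,\xi_2),\rho(\xi_3,\xi_4)\}^2\big]=\sup_\rho\int_0^\infty2u\,\mathrm{pr}\{\rho(\xi_1,\xi_2)>u\}^2du, \tag{2}$$
where the supremum is over admissible $\rho$. The choice $\rho=1\{x\ne x'\}$ shows that $\Gamma\ge1/2$.

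**Theorem 1 (Contrasts of steady states).** *Under Assumptions 1 and 2, every contrast supported on steady states satisfies*
$$cB^2M^2\Gamma\le\liminf_{T\to\infty}TR_T\le\sup_TTR_T\le CB^2M^2\Gamma .$$
*The upper bound is attained by a design that ignores the outcomes, together with an unbiased linear estimator.*

Theorem 1 says that $T$ periods are worth about $T/\Gamma$ independent observations. Response-adaptive assignment and nonlinear or biased estimation can improve this by at most a universal factor.

The supremum in (2) is often explicit. Suppose $d(x,x')=\rho_0(x,x')+h_x-h_{x'}$, where $\rho_0$ is a squared Euclidean distance. Tree metrics and Hamming distances have this form, as does a line traveled at different speeds in the two directions. Adding (1) to its reverse gives $\rho\le\rho_0$. Hence $\Gamma$ is the root mean square of the smaller of two independent values of $\rho_0$.

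As an illustration, let the state be the current assignment vector, with at most $k\le N$ units reassigned per period. For the direct effect at $q=1/2$, the distribution $\nu$ is uniform. The Hamming distance divided by $k$ is admissible, so $N/(4k)\le\Gamma\le\lceil N/k\rceil$. The risk therefore has order $B^2N/(kT)$.

Typical transition times alone do not determine the risk. Consider a regular expander graph of bounded degree, with loops and with $\nu$ uniform. The Poincaré inequality gives $\Gamma\le\sup_\rho E\rho(\xi_1,\xi_2)=O(1)$, although typical transition times grow like $\log|\mathcal X|$.

Weighted objectives, such as the combination of four risks in Yu et al. (2025), are also covered.

**Corollary 1 (Weighted risks).** *Under Assumptions 1 and 2, take $r$ contrasts $a^{(1)},\dots,a^{(r)}$ of steady states and weights $\psi_k>0$. Put $M_x=\sum_i\{\sum_k\psi_k(a^{(k)}_{x,i})^2\}^{1/2}$, $M=\sum_xM_x$ and $\nu_x=M_x/M$. The minimax value of $\sum_k\psi_kE(\hat\tau_k-\tau_k)^2$ satisfies the bounds of Theorem 1, with $c/r$ and $Cr$ in place of $c$ and $C$.*

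### 3.2 Design and estimator

The design keeps the population in a core of states that mixes quickly, and makes occasional visits to states farther away. The next result supplies these visits.

**Proposition 1.** *There are universal constants $C_0\ge2$ and $\theta<1$ with the following property. Let $s\ge C_0\Gamma$ be an integer and put $D_j=2^js$. There are a distribution $\mu$ on the support of $\nu$, a finite decomposition $\nu=\sum_{j\ge0}\nu^{(j)}$ into measures, positive numbers $\beta_j\ge\nu^{(j)}(\mathcal X)$, and for each $j$ a random triple $(\zeta,\chi,\zeta')$, such that:*

*(a) $\zeta$ and $\zeta'$ have law $\mu$, and the transition kernel from $\zeta$ to $\zeta'$ has norm at most $\theta$ on the mean-zero functions in $L^2(\mu)$;*

*(b) $\chi$ equals the state $x$ with probability $\nu^{(j)}_x/(40\beta_j)$, and equals a symbol $\emptyset$ with the remaining probability;*

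*(c) $d(\zeta,\chi)\le D_j$ and $d(\chi,\zeta')\le D_j$ if $\chi\neq\emptyset$, while $d(\zeta,\zeta')\le s$ if $\chi=\emptyset$;*

*(d) $\Xi:=\sum_j\beta_j^2D_j^2\le C(s^2+\Gamma^2)$.*

Take $s=\lceil C_0\Gamma\rceil$. The design has three components.

**Proposals.** For each scale $j$, place proposals on the integers according to an independent Poisson process of rate $\lambda_j=s/(16D_j^2)$. Proposal $e$ has a time $t_e$ and a scale $j_e$.

**Weights.** Let $\eta_j(u)$ equal $-1$ for $-2D_j<u\le2D_j$, equal $1$ for $2D_j<u\le6D_j$, and vanish elsewhere. Set
$$W_e=\prod_{e'\ne e}\{1+\eta_{j_{e'}}(t_e-t_{e'})\}.$$
Each proposal cancels the proposals near it and doubles the weights in the following interval. The doubling compensates for the observations lost during a long visit.

**Moves.** Process the proposals with $W_e>0$ and $t_e\in[T]$ in time order, starting from a state drawn from $\mu$. For proposal $e$, draw $(\chi_e,\zeta'_e)$ from the triple of scale $j_e$, conditionally on $\zeta$ being the current state. Leave at time $t_e-D_{j_e}$, be in $\chi_e$ at time $t_e$ unless $\chi_e=\emptyset$, and be in $\zeta'_e$ at time $t_e+D_{j_e}$. Hold the state between moves.

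Two proposals with positive weights are at least $2\max(D_{j_e},D_{j_{e'}})$ apart. The schedule is therefore feasible, by (c) and because the states are steady. The estimator is
$$\hat\tau=\frac1T\sum_{e}W_e\,\frac{40\beta_{j_e}}{\lambda_{j_e}}\,\frac{a_{\chi_e}^\top Y_{t_e}(\chi_e)}{\nu_{\chi_e}}, \tag{3}$$
where the sum is over processed proposals with $\chi_e\ne\emptyset$.

**Remark.** The value of $\Gamma$ need not be known. The construction works whenever the semidefinite program (S1) below has value at most $10^{-5}s$, and its risk is then at most $CB^2M^2(s+\Xi/s)/T$. One can try each power of two $s\le2C_0\max d$ and keep the best bound. This requires only semidefinite programs, maximum flows and matrix computations of size polynomial in the support of $\nu$.

## 4 Minimax design for many effects

### 4.1 Minimax risk

Let $\mathcal S$ be a set of at least two target states that contains a steady baseline $o$. The other targets need not be steady. Write $\bar Y_t(x)$ for the population mean outcome, and put
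$$\tau_x=\frac1T\sum_{t=1}^T\{\bar Y_t(x)-\bar Y_t(o)\},\qquad R_T(\mathcal S)=\inf\ \sup_{Y\in\mathcal Y}\ \max_{x\in\mathcal S\setminus\{o\}}E(\hat\tau_x-\tau_x)^2 .$$
The infimum is over a single design and all estimators.

Let $\ell$ be the length of the shortest closed walk through all of $\mathcal S$, and let $\Delta=\max_{x,x'\in\mathcal S}\{d(o,x)+d(x',o)\}$. A *circulation* is a nonnegative function on ordered pairs whose inflow equals its outflow at each state. The Held–Karp bound $H$ is the minimum of $\sum f(x,x')d(x,x')$ over circulations $f$ on $\mathcal S$ that send at least one unit out of every nonempty proper subset. Svensson et al. (2020) proved that $\ell/H$ is bounded, and Traub and Vygen (2022) proved that $H\le\ell\le22H$.

**Theorem 2 (Many effects).** *Under Assumptions 1 and 2, with a steady baseline,*
$$\liminf_{T\to\infty}\frac{TR_T(\mathcal S)}{B^2}\ge\max\Big\{\frac H9,\ \big(\sqrt H-\sqrt\Delta\big)_+^2\Big\},$$
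$$\sup_T\frac{TR_T(\mathcal S)}{B^2}\le\ell\,\min\Big\{28,\ 1+C\Big(\frac\Delta\ell\Big)^{1/4}\Big\}.$$
*In particular, both quantities lie between $\ell/198$ and $28\ell$.*

By Theorem 2, the effective sample size is the number of tours that fit into the experiment. If $H=\ell$ and $\Delta/\ell\to0$, the theorem also gives the exact leading constant.

Targets that lie along an existing tour cost nothing in order of magnitude. Suppose coverage has to pass through all intermediate levels on its way between two extremes. Then the whole coverage–response curve can be estimated at the same rate as the contrast between the extremes.

### 4.2 Design and estimator

**Excursions.** Cut a shortest tour into $k$ arcs with at most $\lceil\ell/k\rceil$ positions each. Assign each target $x\ne o$ to one position where it occurs. Each arc defines an excursion that leaves $o$, passes its assigned targets and returns within $\Lambda=\lceil\ell/k\rceil+\Delta-1$ periods. When $k=1$, we may take $\Lambda=\ell$ instead. Let $u_x$ be the time from departure to the visit to $x$.

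**Decision points.** Departure times $t_n$ form a stationary renewal process. Each gap equals $\Lambda$ plus a geometric variable on $\{0,1,\dots\}$ with mean $w$. At each departure, an arc is chosen uniformly and independently. The population waits at $o$ between excursions.

**Estimator.** With outcomes outside $[T]$ read as zero,
$$\hat\tau_x=\frac{\Lambda+w}T\sum_n\big[k\,1\{\text{the arc of $x$ is chosen at }t_n\}\,\bar Y_{t_n+u_x}(x)-\bar Y_{t_n}(o)\big]. \tag{4}$$

## 5 Carryover of a fixed order

### 5.1 Arbitrary treatment paths

In the order-$m$ model, only constant paths are steady. The next result also covers nonconstant paths, and hence lagged effects, pulses and gradual rollouts.

**Theorem 3 (Contrasts of paths).** *In the order-$m$ model under Assumption 2, every contrast satisfies*
$$cB^2M^2(m+1)\le\liminf_{T\to\infty}TR_T\le\sup_TTR_T\le8B^2M^2(m+1).$$

No fixed contrast of paths is easier, in order of magnitude, than sustained treatment against sustained control. This holds even for paths that differ only in the current period. Families of paths, however, can differ greatly in difficulty.

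**Corollary 2 (Families of paths).** *In the order-$m$ model under Assumption 2, let $\mathcal S$ contain a constant baseline path and at least one other path. Let $\sigma$ be the length of the shortest assignment sequence that contains every path in $\mathcal S$ as a consecutive block. Then*
$$\frac{B^2\sigma}{396}\le\liminf_{T\to\infty}TR_T(\mathcal S)\le\sup_TTR_T(\mathcal S)\le28B^2\sigma .$$

The $2m+2$ paths that describe switching a treatment on and off have $\ell=2m+2$. Both complete step responses thus have the same order of risk as the total effect. For all paths over $K\ge2$ assignments, a de Bruijn cycle gives $H=\ell=K^{m+1}$, while $\Delta\le2(m+1)$. Theorem 2 then gives the leading constant $\{1+o(1)\}K^{m+1}$ as $K^{m+1}\to\infty$.

### 5.2 Multiple treated probabilities

Now assume stratified interference, as in Yu et al. (2025). The potential outcomes are $Y_{i,t}(\mathbf Q_{(t-m):t},\mathbf Z_{i,(t-m):t})$, where $Q_t\in\{q_1,\dots,q_K\}$ is the treated probability and $Z_{i,t}$ is the treatment status of unit $i$. Let $R_T^s$ be the minimax value of the largest mean squared error among the spillover effects
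$$\frac1{NT}\sum_{i,t}\{Y_{i,t}(q_k\mathbf 1,z\mathbf 1)-Y_{i,t}(q_1\mathbf 1,z\mathbf 1)\},\qquad k=2,\dots,K,\quad z=0,1 .$$

**Corollary 3 (Sharp constant).** *Let $K\ge2$, let the outcomes be bounded by $B$, and let $Nq_k\in\{1,\dots,N-1\}$ for each $k$.*

*(1) Over all designs and estimators,*
$$(\sqrt K-\sqrt2)^2\le\liminf_{T\to\infty}\frac{TR^s_T}{B^2(m+1)}\le\sup_T\frac{TR^s_T}{B^2(m+1)}\le K(1+CK^{-1/4}).$$

*(2) Suppose the decision points are fixed. At each of them, let the treated probability be drawn independently from one distribution, followed by Bernoulli assignment. Then the largest worst-case risk of the Horvitz–Thompson estimators is at least $\{2m(K-2)\sqrt{K-1}-o(1)\}B^2/T$ as $T\to\infty$.*

Part (2) concerns the designs of Yu et al. (2025), extended to $K$ treated probabilities. When $m\ge1$, they lose a factor of order at least $\sqrt K$ wherever the decision points are placed.

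## 6 Conclusion

With known finite-state carryover and bounded outcomes, the precision of a long experiment is determined by the geometry of the transition times. One contrast of steady states is governed by an embedding problem. Many comparisons with a steady baseline are governed by a routing problem.

The results have several limits. The constants in Theorem 1 are large, so its design establishes the rate and would need tuning before use. The number of relevant states can be exponential in $N$. We have not characterized arbitrary contrasts of nonsteady states outside the order-$m$ model. Variance estimators and limiting distributions for the new designs also remain to be developed.

# Supplementary Material

Sections A–C prove Theorem 1 and Proposition 1. Sections D–G prove the remaining results in the order in which they were stated.

For a single contrast, put $y_t(x)=a_x^\top Y_t(x)/(B\|a_x\|_1)\in[-1,1]$ on the support of $\nu$. Every array $y$ with entries in $[-1,1]$ arises from $Y_t(x)=By_t(x)\,\mathrm{sign}(a_x)$. For these outcomes, observing $Y_t(x)$ is equivalent to observing $y_t(x)$. We may therefore take $B=M=1$ and $\tau=T^{-1}\sum_{t,x}\nu_xy_t(x)$.

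In Sections A–C, named states belong to the support of $\nu$. Distances to or from a set are minima over that set.

## A Proof of the lower bound in Theorem 1

A *cell* is a set $\mathcal C\subset\mathcal X\times[T]$, and its mass is $|\mathcal C|=\sum_{(x,t)\in\mathcal C}\nu_x$. For fixed cells and designs that ignore the outcomes, part (1) of the next lemma is in Karwa and Airoldi (2026).

**Lemma S1.** *Let $\mathcal C_b$ be finitely many disjoint random cells, independent of the seed. Let the outcome equal an independent uniform sign on each cell, and zero elsewhere.*

*(1) Every design and estimator has worst-case risk at least*
$$T^{-2}\sum_bE\big[|\mathcal C_b|^2\,1\{\text{the realized path avoids }\mathcal C_b\}\big].$$

*(2) Suppose the cells are independent and lie in disjoint fixed regions. If $E[|\mathcal C_b|1\{\gamma\text{ avoids }\mathcal C_b\}]\ge\kappa$ for every fixed feasible path $\gamma$, then the $b$th term of the sum is at least $\kappa^2$.*

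*Proof.* (1) Condition on the cells, the seed and the data. Changing the signs of avoided cells does not change the data, so those signs remain independent and uniform. The expected conditional variance of $\tau$ is the displayed quantity, and it bounds the Bayes risk from below.

(2) Fix the seed and all other cells and signs. Let $\gamma$ be the path that the design follows when all outcomes in region $b$ are zero. This path does not depend on $\mathcal C_b$. If it avoids $\mathcal C_b$, induction on time shows that it is the realized path. Now apply Jensen's inequality. ∎

**Lemma S2.** *If $\rho$ is admissible and $\mathrm{pr}\{\rho(\xi_1,\xi_2)\ge s\}\ge1/2$, then $\liminf TR_T\ge cs$.*

*Proof.* Assume $s>0$. By the triangle inequality for $\sqrt\rho$, every state $x_*$ satisfies $\nu\{x:\rho(x,x_*)\ge s/4\}\ge1/4$.

If $s\ge10^6$, put $L=\lfloor s/10^6\rfloor$ and use the regions $\{(x,t):bL\le t+h_x<(b+1)L\}$. Otherwise put $L=1$ and use single periods as regions. There are $T/L-O(1)$ complete regions, each containing $L$ periods for every state.

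Independently for each region, draw a standard Gaussian vector $g$ and a uniform variable $U$ on $[0,1]$. Put $\Phi(x)=U+g^\top v_x/\sqrt s$. The cell consists of the points of the region at which $\Phi(x)$ is at least $1/8$ away from the integers.

Fix a feasible path $\gamma$. Let $x_*$ be its first state in the region, or any state if it misses the region. Suppose first that $s\ge10^6$. Two points $(x,t),(x',t')$ of $\gamma$ with $t\le t'$ satisfy
$$\rho(x,x')\le(t'+h_{x'})-(t+h_x).$$
Along $\gamma$ in the region, the increment variances of $g^\top v_x$ are thus at most those of a Brownian motion on an interval of length $L$. The Sudakov–Fernique inequality gives $E\max|g^\top(v_x-v_{x_*})|\le2\sqrt L$.

By Markov's inequality, with probability at least $0.9$ we have $|\Phi(x)-\Phi(x_*)|<1/16$ at all points of $\gamma$ in the region. This is trivially true when the regions are single periods. Independently of $g$, the value $\Phi(x_*)$ lies within $1/16$ of an integer with probability $1/8$. When both events occur, $\gamma$ avoids the cell.

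If $\rho(x,x_*)\ge s/4$, then $\Phi(x)-\Phi(x_*)$ is normal with variance at least $1/4$. Its density modulo one is at least $1-2\sum_{k\ge1}e^{-\pi^2k^2/2}>0.98$. It is therefore at least $3/16$ away from the integers with probability at least $0.6$. When $\Phi(x_*)$ is also within $1/16$ of an integer, all $L$ points with state $x$ lie in the cell.

Lemma S1(2) now applies with $\kappa=L\cdot\frac14\cdot\frac18\cdot(0.6-0.1)=L/64$. Hence $\liminf TR_T\ge L/64^2\ge cs$. ∎

**Lemma S3.** *Let $\nu(A)\ge1/2$ and $\delta(x)=d(A,x)+d(x,A)$. Then*
$$\liminf TR_T\ge c\Big\{\int_0^\infty2u\,\nu(\delta>u)^2du\Big\}^{1/2}.$$

*Proof.* For $j\ge0$, let $S_j=\{x:2^{j+1}\le\delta(x)<2^{j+2}\}$ and $p_j=\nu(S_j)$. These sets partition the complement of $A$. Put $G^2=\sum_j4^jp_j^2$. Young's convolution inequality gives $\sum_j4^j(\sum_{k\ge j}p_k)^2\le4G^2$, so the integral is at most $CG^2$. It suffices to prove $\liminf TR_T\ge cG$ when $G>0$.

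We use only the scales with $2^j\ge G/2$ and $p_j>0$. They contribute at least $3G^2/4$ to $G^2$. For these scales, put
$$L_j=\lceil8\cdot4^j/G\rceil,\qquad\epsilon_j=4^jp_j^2/(2G^2).$$
Then $2^{j+2}\le L_j\le10\cdot4^j/G$ and $\sum_j\epsilon_j\le1/2$.

On $S_j$, the cells are the products of $S_j$ with consecutive time blocks of length $L_j$. On $A$, we use a construction in the style of Matheron's dead leaves model. Mark each dyadic interval $I\subset[T]$ of length $2^j$ independently with probability $\epsilon_j$. Its cell is
$$\mathcal C_I=A\times\{t\in I:\ I\text{ is the shortest marked interval containing }t\}.$$

Given that $I$ is marked, each $t\in I$ escapes all shorter marked intervals with probability at least $1/2$. Hence $E|\mathcal C_I|^2\ge\epsilon_j4^j/16$. The mass $|\mathcal C_I|$ depends only on the marks of $I$ and its subintervals, and these marks affect no outcome outside $A\times I$. The event that the path avoids $A\times I$ is determined by the seed and the outcomes outside $A\times I$. It is therefore independent of $|\mathcal C_I|$.

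Consider a complete block of length $L_j$, other than the first and the last. If the path avoids $S_j$ during the block, it avoids a cell of squared mass $p_j^2L_j^2$.

Otherwise the path is in some $x\in S_j$ at a time $t$ in the block. It is then outside $A$ throughout $(t-d(A,x),\,t+d(x,A))$. This range includes $2^{j+1}-1$ consecutive integers containing $t$, and hence a dyadic interval $I$ of length $2^j$. The path avoids $A\times I$. All points of $I$ are less than $2^{j+1}$ from $t$, so each $I$ arises from at most two blocks.

Each block thus contributes to the sum in Lemma S1(1) at least
$$\min\{p_j^2L_j^2,\ \epsilon_j4^j/32\}=16^jp_j^2/(64G^2).$$
There are $T/L_j-O(1)$ such blocks. Summing over the scales in use gives $\liminf TR_T\ge\sum_j4^jp_j^2/(640G)\ge G/900$. ∎

*Proof of the lower bound.* Let $\rho^0$ be admissible with numbers $h^0_x$. Put
$$\rho(x,x')=\{\rho^0(x,x')+|h^0_{x'}-h^0_x|\}/3,\qquad h=2h^0/3 .$$
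Distance on the line is a squared Euclidean distance, so $\rho$ is one too. Since $\rho^0\ge0$, we have $h^0_x-h^0_{x'}\le d(x,x')$, and hence $|h^0_{x'}-h^0_x|\le2d(x,x')+h^0_{x'}-h^0_x$. Thus $(\rho,h)$ satisfies (1). Moreover, $\rho\ge\rho^0/3$ and $|h_x-h_{x'}|\le2\rho(x,x')$.

Let $s$ be a median of $\rho(\xi_1,\xi_2)$. For some $x_0$, the set $A=\{x:\rho(x_0,x)\le s\}$ has $\nu(A)\ge1/2$. On $A$, the function $h$ varies by at most $4s$.

Given $x$, choose $x_1,x_2\in A$ with $d(x_1,x)+d(x,x_2)=\delta(x)$. By (1), $\rho(x_1,x)+\rho(x,x_2)\le\delta(x)+4s$. It follows that $\rho(x_0,x)\le\delta(x)+6s$, and so
$$\rho(x,x')\le2\delta(x)+2\delta(x')+24s .$$
For $u\ge48s$, this gives $\mathrm{pr}(\rho>u)\le2\nu(\delta>u/8)$. Consequently,
$$\int_0^\infty2u\,\mathrm{pr}(\rho>u)^2du\le(48s)^2+256\int_0^\infty2u\,\nu(\delta>u)^2du .$$
By Lemmas S2 and S3, the right side is at most $C(\liminf TR_T)^2$. Taking the supremum over $\rho^0$ completes the proof. ∎

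## B Proof of Proposition 1

Put $\varepsilon=10^{-5}$ and $d_s=\min(d,s)$. Call a pair *short* if $d(x,x')\le s$, and *long* otherwise. Consider the semidefinite program
$$\max_{v,h}\ \sum_{x,x'}\nu_x\nu_{x'}\|v_x-v_{x'}\|^2\quad\text{subject to}\quad\|v_x-v_{x'}\|^2\le d_s(x,x')+h_{x'}-h_x\ \ (x\ne x'). \tag{S1}$$
Every feasible $\rho$ is admissible and at most $s$. By (2), $\mathrm{pr}(\rho>u)\le\Gamma/u$. The value of (S1) is therefore at most $\Gamma\{1+\log(s/\Gamma)\}$. For a large enough $C_0$, this is at most $\varepsilon s$ whenever $s\ge C_0\Gamma$.

**Lemma S4.** *Suppose (S1) has value at most $\varepsilon s$. There is a set $\mathcal K$ with $\nu(\mathcal K)\ge1/2$ such that, for $\mu=\nu(\cdot\mid\mathcal K)$, some measure $P$ on the short pairs of $\mathcal K$ has both marginals at most $\mu$ and satisfies*
$$P(U,\mathcal K\setminus U)\ge\tfrac14\min\{\mu(U),\mu(\mathcal K\setminus U)\}\quad\text{for all }U\subset\mathcal K .$$

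*Proof.* Program (S1) is strictly feasible. By semidefinite duality, there is a circulation $f$ with $\sum fd_s\le\varepsilon s$ and
$$\sum f(x,x')(g_x-g_{x'})^2\ge\sum\nu_x\nu_{x'}(g_x-g_{x'})^2\quad\text{for all real }g .$$
The continuous-time chain with rates $f(x,x')/\nu_x$ has stationary law $\nu$, and its Dirichlet form dominates the variance. In time $u$ it therefore contracts mean-zero functions by the factor $e^{-u}$.

Let $P_0$ be the stationary joint law of this chain at times $0$ and $4$. The expected total $d_s$-length of the jumps up to time $4$ is at most $4\varepsilon s$, and $d_s$ satisfies the triangle inequality. Hence
$$P_0(\text{long pairs})\le4\varepsilon,\qquad P_0(U,U)\le\nu(U)^2+\nu(U)/50\quad\text{for all }U.$$

Start with $V=\emptyset$. Call a pair $(x,x')$ or $(x',x)$ *bad for $x$* if it is long or if $x'\in V$. While some $x\notin V$ has bad $P_0$-mass exceeding $\nu_x/5$, add it to $V$. At every stage,
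$$\nu(V)/5\le8\varepsilon+P_0(V,V)\le8\varepsilon+\nu(V)^2+\nu(V)/50 .$$
So $\nu(V)\le1/10$ implies $\nu(V)\le100\varepsilon$. A state added to such a set has $\nu_x\le5(8\varepsilon+200\varepsilon)$, which keeps the total below $1/10$. By induction, $\nu(V)\le100\varepsilon$ at termination.

Let $\mathcal K$ be the complement of $V$. Let $P$ be the restriction of $P_0/\nu(\mathcal K)$ to the short pairs of $\mathcal K$. If $U\subset\mathcal K$ and $\nu(U)\le1/2$, then
$$P_0(U,U^c)=P_0(U^c,U)\ge(1/2-1/50)\nu(U).$$
Removing bad pairs costs at most $\nu(U)/5$ and leaves at least $\nu(U)/4$ in each direction. Apply this to the lighter of $U$ and $\mathcal K\setminus U$. ∎

**Lemma S5.** *Let $A$ be a measure on $\mathcal K^2$ with both marginals at most $\mu/20$. There is a coupling $\Pi\ge A$ of $\mu$ with itself such that $\Pi-A$ is supported on short pairs. Its kernel has norm at most $\theta=(1-1/12800)^{1/2}$ on mean-zero functions.*

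*Proof.* The measure $A'=A+P/20$ has marginals at most $\mu/10$. Let $b$ be its second marginal minus its first. Then $b(\mathcal K)=0$ and $|b|\le\mu/10$, so $b(U)\le\frac25P(U,\mathcal K\setminus U)$ for every $U$. By the max-flow min-cut theorem, some flow $F\le\frac25P$ has net outflow $b$. The two marginals of $A'+F$ are equal and at most $\mu/2$. Put the remaining mass on the diagonal to obtain $\Pi$.

The kernel $\Pi_*$ of $\Pi$ has holding probabilities at least $1/2$. Writing $\Pi_*$ as the average of the identity and a contraction gives $\|\Pi_*g\|^2\le\langle g,\Pi_*g\rangle$. The symmetrization of $\Pi_*$ has conductance at least $1/80$. A reversible chain with conductance $\phi$ has spectral gap at least $\phi^2/2$ (Sinclair and Jerrum, 1989). Thus $\langle g,\Pi_*g\rangle\le\theta^2\|g\|^2$ for mean-zero $g$. ∎

Define
$$\alpha_j^-=\max\big\{\nu(U):\mu\{\zeta:d(\zeta,U)\le D_j\}<1/2\big\},$$
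and define $\alpha_j^+$ in the same way with $d(U,\zeta)$. Both vanish once $D_j\ge\max d$.

**Lemma S6.** *We have $\sum_jD_j^2(\alpha_j^\pm)^2\le C(s^2+\Gamma^2)$.*

*Proof.* We treat $\alpha^-$. Reversing all directions gives the other case.

Let $U_j$ attain $\alpha_j^-$. Put $O_j=\{\zeta:d(\zeta,U_j)>D_j\}$ and $I_j=\{\zeta:d(\zeta,U_j)\le D_j/2\}$, so that $\mu(O_j)>1/2$. Lemma S5 with $A=0$ gives a chain that uses only short pairs. For $j\ge1$, this chain cannot move from $O_j$ to $I_j$ in $2^{j-1}$ steps. Its contraction property gives
$$\mu(O_j)\mu(I_j)\le\theta^{2^{j-1}}\{\mu(O_j)\mu(I_j)\}^{1/2},$$
and so $\mu(I_j)\le2\theta^{2^j}$. Choose a universal $j_0\ge1$ with $\sum_{j\ge j_0}2\theta^{2^j}\le1/2$, and set
$$\varphi(x)=\max_{j\ge j_0}\{D_j/2-d(x,U_j)\}_+ .$$

Then $\varphi(x')-\varphi(x)\le d(x,x')$. Hence $\rho(x,x')=|\varphi(x)-\varphi(x')|/2$ is admissible, with $h=-\varphi/2$. The function $\varphi$ vanishes on a set of $\nu$-mass at least $1/4$, and it is at least $D_j/2$ on $U_j$. So $\mathrm{pr}(\rho\ge D_j/4)\ge\alpha_j^-/4$ for $j\ge j_0$.

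Integrating (2) over the disjoint intervals $[D_j/8,D_j/4)$ bounds the sum over $j\ge j_0$ by $C\Gamma^2$. The remaining terms total at most $Cs^2$. ∎

*Proof of Proposition 1.* We construct the measures $\nu^{(j)}$ in order. Let $\bar\nu=\nu-\sum_{k<j}\nu^{(k)}$, let $\beta_j$ be its total mass, and stop if $\beta_j=0$.

Transport as much mass as possible from the supply $2\beta_j\mu$ to the demand $\bar\nu$, using pairs with $d(\zeta,x)\le D_j$. By max-flow min-cut, the transported mass is
$$\min_U\big[\beta_j-\bar\nu(U)+2\beta_j\,\mu\{\zeta:d(\zeta,U)\le D_j\}\big]\ge\beta_j-\alpha_j^- .$$
By the same argument, all but at most $\alpha_j^+$ of this mass can be sent on to the capacity $2\beta_j\mu$, using pairs with $d(x,\zeta')\le D_j$. Let $\nu^{(j)}$ be the part of $\bar\nu$ that completes both legs. Then $\beta_0=1$ and $\beta_{j+1}\le\alpha_j^-+\alpha_j^+$. The construction therefore terminates, and Lemma S6 gives (d).

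Glue the two transports along $\nu^{(j)}$ and divide by $40\beta_j$. This gives a measure on triples $(\zeta,x,\zeta')$ whose projection $A$ onto $(\zeta,\zeta')$ has marginals at most $\mu/20$. Apply Lemma S5, and set $\chi=\emptyset$ on the added mass $\Pi-A$. The resulting law satisfies (a)–(c). ∎

## C Proof of the upper bound in Theorem 1

**Step 1: the weights.** Each $\eta_j$ is the difference of two adjacent indicator functions of length $4D_j$. For $0<|\omega|\le\pi$, its Fourier transform satisfies
$$|\hat\eta_j(\omega)|=\frac{|1-e^{4iD_j\omega}|^2}{|1-e^{i\omega}|}\le CD_j\min\{D_j|\omega|,\ (D_j|\omega|)^{-1}\}.$$
Since the $D_j$ grow geometrically,
$$\sup_\omega\sum_j|\hat\eta_j(\omega)|^2/D_j^2\le C. \tag{S2}$$

Put $\kappa(u)=\sum_j\lambda_j\sum_t\eta_j(t)\eta_j(t+u)$. Then $\kappa(0)=\sum_j8\lambda_jD_j\le1$, and (S2) gives $0\le\hat\kappa\le Cs$.

Let $W(t)=\prod_e\{1+\eta_{j_e}(t-t_e)\}$. Because $\sum_u\eta_j(u)=0$, the generating functional of the Poisson process gives
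$$EW(t)=1,\qquad E\{W(t)W(t')\}=e^{\kappa(t-t')}.$$
We also use the Mecke formula (Last and Penrose, 2017, Chapter 4). It evaluates the expectation of a sum over distinct Poisson points by adding those points to the process and integrating against the intensity.

**Step 2: conditioning on the proposals.** Let $F_j(t)=\sum_x\nu^{(j)}_xy_t(x)$ for $t\in[T]$, and let $F_j(t)=0$ otherwise. Put $F=\sum_jF_j$, so that $|F_j|\le\beta_j$ and $|F|\le1$.

Given the proposals, each move starts from the law $\mu$. By (b), the conditional mean of $T\hat\tau$ is
$$S=\sum_eW_eF_{j_e}(t_e)/\lambda_{j_e}.$$
The Mecke formula gives $ES=\sum_tF(t)=T\tau$, so $\hat\tau$ is unbiased.

By (a) and the Markov property, terms of (3) that are $n$ moves apart have conditional correlation at most $\theta^{n-1}$ in absolute value. Therefore
$$E\,\mathrm{var}(T\hat\tau\mid\text{proposals})\le C\,E\sum_{e:\,t_e\in[T]}\frac{W_e^2\beta_{j_e}^2}{\lambda_{j_e}^2}\le CT\sum_j\frac{\beta_j^2}{\lambda_j}\le\frac{CT\Xi}s. \tag{S3}$$

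**Step 3: the variance of $S$.** The diagonal terms of $ES^2$ obey the bound (S3). By the Mecke formula, the off-diagonal terms minus $(ES)^2$ equal
$$\sum_{j,k,t,t'}F_j(t)F_k(t')\big[\{1+\eta_k(t-t')\}\{1+\eta_j(t'-t)\}e^{\kappa(t-t')}-1\big].$$
Expanding the bracket gives three kinds of terms.

*The term $e^\kappa-1$.* The function $\hat\kappa$ is nonnegative and has average $\kappa(0)\le1$. The transform of each pointwise power $\kappa^n$, $n\ge1$, is thus at most $\sup\hat\kappa\le Cs$. Summing the exponential series and using Parseval's identity bounds this contribution by $CsT$.

*The two terms with one factor $\eta$.* The function $e^\kappa$ is positive definite. It is therefore a mixture of the characters $e^{i\omega u}$, with total mass $e^{\kappa(0)}\le e$. Each character can be absorbed into $F$ and $F_k$ without changing their norms. Parseval's identity, the Cauchy–Schwarz inequality and (S2) then bound each of these contributions by
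$$C\|F\|_2\Big(\sum_kD_k^2\|F_k\|_2^2\Big)^{1/2}\le CT\sqrt\Xi .$$

*The term with two factors $\eta$.* For each $t$, at most $8\min(D_j,D_k)$ values of $t'$ contribute. This term is at most
$$CT\Big(\sum_j\beta_j\sqrt{D_j}\Big)^2\le CT\,\Xi\sum_jD_j^{-1}\le CT\Xi/s .$$

Since $2\sqrt\Xi\le s+\Xi/s$, we conclude that $T\,\mathrm{var}(\hat\tau)\le C(s+\Xi/s)$. For $s=\lceil C_0\Gamma\rceil$, property (d) and $\Gamma\ge1/2$ bound this by $C\Gamma$. ∎

## D Proof of Corollary 1

Take $B=1$. Each $\sqrt{\psi_k}\,\tau_k$ has the form $MT^{-1}\sum_{t,x}\nu_xy_t(x)$, where $|y_t(x)|\le1$ and $y_t(x)$ is observed in state $x$. The design depends only on $\nu$ and the graph. Applying Section C to each $k$ gives the upper bound.

For the lower bound, let $b_{x,i}=(\sqrt{\psi_k}\,a^{(k)}_{x,i})_{k\le r}$ and let $g$ be standard Gaussian in $\mathbb R^r$. The contrast $\sum_kg_k\sqrt{\psi_k}\,a^{(k)}$ has state weights $M^g_x=\sum_i|g^\top b_{x,i}|$. Its minimax risk is at most $\|g\|^2$ times the weighted minimax risk $R_T^\psi$. For each admissible $\rho$, Theorem 1 gives
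$$\|g\|^2\liminf TR_T^\psi\ge c\,\Big\|\sum_{x,x'}M^g_xM^g_{x'}1\{\rho(x,x')>u\}\Big\|_{L^2(2u\,du)} .$$
Any two jointly Gaussian standard normal variables $G,G'$ satisfy $E|GG'|\ge2/\pi$. Hence $E(M^g_xM^g_{x'})\ge M_xM_{x'}/2$. Take expectations, use $E\|g\|^2=r$ and the convexity of the norm, and take the supremum over $\rho$. ∎

## E Proof of Theorem 2

Take $B=1$. The next lemma uses the classical spectrum of a renewal process. Hu (2026) uses renewal spectra to analyze two-arm switchbacks.

**Lemma S7.** *For the renewal process of Section 4.2 and any finitely supported function $G$, the sum $(\Lambda+w)\sum_nG(t_n)$ has mean $\sum_tG(t)$ and variance at most*
$$(\Lambda+w)(2+\Lambda^2/w^2)\sum_tG(t)^2 .$$

*Proof.* The mean follows from stationarity. Put $z=e^{i\omega}$ and $b=1+w(1-z)$, so that $|b|^2-1=w(w+1)|1-z|^2$. The gap has characteristic function $\phi=z^\Lambda/b$. The renewal indicators have spectral density $S(\omega)/(\Lambda+w)$, where
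$$S(\omega)=\frac{1-|\phi|^2}{|1-\phi|^2}=\frac{w(w+1)}{|w+\sum_{u=0}^{\Lambda-1}z^u|^2}.$$

If $|\omega|\le\pi/\Lambda$, the sum in the denominator has real part at least $1/2$, so $S\le1$. If $\pi/\Lambda\le|\omega|\le\pi$, then $|1-z|\ge2/\Lambda$, and
$$S\le\frac{|b|+1}{|b|-1}\le2+\frac4{|b|^2-1}\le2+\frac{\Lambda^2}{w^2}.$$
Parseval's identity completes the proof. ∎

*Proof of the upper bounds.* Given the departure times, the terms of (4) are independent. They have means $G(t_n)$, where $G(t)=\bar Y_{t+u_x}(x)-\bar Y_t(o)$ and $\sum_tG(t)^2\le4T$.

The first part of each term has second moment at most $k$, and the second part has second moment at most $1$. Each part concerns a period in $[T]$ for $T/(\Lambda+w)$ departures on average. Lemma S7 shows that $\hat\tau_x$ is unbiased and that
$$T\,\mathrm{var}(\hat\tau_x)\le(\Lambda+w)(k+9+4\Lambda^2/w^2). \tag{S4}$$
This argument also applies if the population means are replaced by conditionally independent, unbiased measurements bounded by one.

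The choice $k=1$ and $\Lambda=w=\ell$ gives $28\ell$. This implies the other upper bound when $\Delta>\ell$.

When $\Delta\le\ell$, put $\epsilon=(\Delta/\ell)^{1/4}$, $k=\lceil\epsilon^{-3}\rceil$ and $w=\epsilon\Lambda$. Then $\Lambda\le(1+2\epsilon)\ell/k$ and $k+9+4\epsilon^{-2}\le(1+13\epsilon)k$. So (S4) is at most $(1+C\epsilon)\ell$. ∎

*Proof of the lower bounds.* Fix $V>\liminf TR_T(\mathcal S)$. Along a sequence of values of $T$, take procedures whose largest worst-case risk is at most $V/T$. Split time into $J=\lfloor T/L\rfloor$ blocks of length $L$. In both priors below, all units have the same outcome, and unspecified outcomes are zero.

(1) Give each target an independent uniform sign on each block. For each $x\ne o$, the argument of Lemma S1(1) shows that the expected number of blocks missing $x$ or $o$ is at most $VT/L^2$. Taking $L=1$ shows that $V\ge1$.

List the visited targets in time order and close the list into a cycle. Let $f(x,x')$ be the expected number of steps from $x$ to $x'$ in this cycle. Then $f$ is a circulation of cost at most $T+\max d$.

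Let $U$ contain $x$ but not $o$. Every block that visits both $x$ and $o$ crosses the boundary of $U$, and entries alternate with exits. The flow out of $U$ is therefore at least $(J-VT/L^2)/2$, and so is the flow out of its complement. Rescaling $f$ and letting $T\to\infty$ gives $H\le2L^2/(L-V)$ for $L>V$. The choice $L=\lceil2V\rceil\in[2V,3V]$ yields $H\le9V$.

(2) Set the baseline outcomes to zero. Independently for each other target $x$, draw $p_x\sim\mathrm{Beta}(\alpha,\alpha)$ with $\alpha=\sqrt T$. Give $x$ independent signs on the blocks, each positive with probability $p_x$.

Let $n_x$ be the number of blocks that visit $x$, let $\hat p_x$ be the posterior mean of $p_x$, and put $\upsilon_x=4\hat p_x(1-\hat p_x)\le1$. Adaptive sampling does not change the form of the posterior. By the beta-binomial variance formula, the sum of the $J$ signs has posterior variance
$$\upsilon_x\frac{(J-n_x)(J+2\alpha)}{n_x+2\alpha+1}\ge\frac{J^2\upsilon_x^2}{n_x+2\alpha+1}-J .$$
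Concavity gives $E\upsilon_x\ge2\alpha/(2\alpha+1)$. By the Cauchy–Schwarz inequality,
$$\frac VT\ge\frac{L^2}{T^2}\Big\{\frac{J^2(E\upsilon_x)^2}{En_x+2\alpha+1}-J\Big\}.$$
Thus $En_x\ge\{1-o(1)\}T/(V+L)$ for every $x\neq o$.

For each block, form the closed walk that goes from $o$ through the targets visited in that block and back to $o$. It costs at most $L-1+\Delta$. The expected sum of these walks is a circulation that sends at least $En_x$ across every cut separating $x$ from $o$. Therefore
$$H\le(V+L)\{1+(\Delta-1)/L\}.$$
Taking $L=\lceil\sqrt{V\Delta}\rceil$ gives $H\le(\sqrt V+\sqrt\Delta)^2$.

The last assertion of the theorem follows from $\ell\le22H$. ∎

## F Proof of Theorem 3

For the upper bound, use the renewal process with $\Lambda=w=m+1$. Draw paths $x_n$ independently from $\nu$, and assign $x_n$ during the $m+1$ periods ending at $t_n$. The estimator
$$\hat\tau=\frac{2(m+1)}T\sum_{t_n\in[T]}y_{t_n}(x_n)$$
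is unbiased. Conditioning on the renewal times and applying Lemma S7 bounds its variance by $2(m+1)(1+3)/T$.

For the lower bound, suppose first that $L=m+1\ge10$. Use blocks $\{p,\dots,p+m\}$ of $L$ periods as regions. View a point $(x,t)$ as the path $x$ written on the periods $t-m,\dots,t$. This window contains $p$. Consider the maximal run of one assignment that contains $p$ within the window. The *type* of $(x,t)$ records that assignment and the first and last periods of the run. An endpoint is replaced by $*$ if it coincides with the corresponding end of the window.

Fix an assignment sequence, and suppose its run containing $p$ uses assignment $b$ on $[i_-,i_+]$. In the block, this sequence can visit only the four types
$$(b,*,*),\quad(b,i_-,*),\quad(b,*,i_+),\quad(b,i_-,i_+).$$

We count how often a nonconstant path $x$ can have these types as $t$ ranges over the block. It never has the first type. It has the second type for at most one $t$, because its final run must then start at $i_-$. Likewise, it has the third type for at most one $t$. It cannot have the fourth type at both $t$ and $t+1$, because the shift moves an assignment other than $b$ from period $i_--1$ to period $i_-$. The total count is at most $\lceil L/2\rceil+2\le3L/4$.

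Only one constant path has any of the four types, and its $\nu$-mass is at most $1/2$. The four types therefore have total mass at most $7L/8$.

Form the cell by including each type independently with probability $1/2$. Lemma S1(2) applies with $\kappa=2^{-4}\cdot\frac12\cdot L/8=L/256$. This gives $\liminf TR_T\ge(m+1)/256^2$.

If $m+1<10$, take $L=1$ and let the type of $(x,t)$ be $x$. A sequence then visits one type, of mass at most $1/2$. The same argument gives $\liminf TR_T\ge256^{-2}\ge c(m+1)$. ∎

## G Proofs of Corollaries 2 and 3

*Proof of Corollary 2.* Repeating a common superstring periodically gives a closed walk through $\mathcal S$, so $\ell\le\sigma$. Writing out a tour gives $\sigma\le\ell+m$. A walk that leaves a constant path needs at least $m+1$ periods to return, so $\sigma\le2\ell$. Now apply Theorem 2. ∎

*Proof of Corollary 3.* (1) Consider the order-$m$ model on the alphabet $\{q_1,\dots,q_K\}$, with the constant paths as targets. Distinct targets are $m+1$ periods apart, so $H=\ell=K(m+1)$ and $\Delta=2(m+1)$. For the lower bound, restrict to outcomes that depend only on $t$ and the path of treated probabilities, and apply Theorem 2.

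For the upper bound, use the design of Section 4.2 for the treated probabilities. Each measurement in (4) ends a window of $m+1$ periods at a constant level $q_k$, and these windows are disjoint. In each window, treat a fresh uniformly random set of $Nq_k$ units throughout. The mean outcome of the units with status $z$ is bounded by $B$ and is unbiased for the corresponding population mean. These measurements are conditionally independent, so (S4) applies, with $\Delta/\ell=2/K$.

(2) Some level $q_k$ with $k\ge2$ is selected with probability $\varrho\le1/(K-1)$. Set the outcomes equal to $B$ when the path of treated probabilities is $q_k\mathbf 1$, and to zero otherwise. Let $J_{t,t'}$ be the number of randomization intervals that meet both $[t-m,t]$ and $[t'-m,t']$. The variance of the estimator is at least the variance of its conditional mean given the treated probabilities, which equals
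$$\frac{B^2}{T^2}\sum_{t,t'}(\varrho^{-J_{t,t'}}-1).$$
For $J\ge1$, we have $\varrho^{-J}-1\ge(K-2)\{1+(K-1)(J-1)\}$.

Suppose there are $n$ decision points in $[T]$. At least $T^2/(n+1)$ pairs $(t,t')$ lie in a common interval. Each decision point $u\le T-m+1$ lies in $(t-m,t]$ for $m$ values of $t$, so $\sum_{t,t'}(J_{t,t'}-1)_+\ge(n-m)m^2$. The sum over $t,t'$ is thus at least
$$(K-2)\Big\{\frac{T^2}{n+1}+(K-1)(n-m)m^2\Big\}\ge(K-2)\big\{2Tm\sqrt{K-1}-(K-1)(m+1)m^2\big\}.$$
Multiplying by $B^2/T^2$ gives the claim. ∎
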